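# Below Linear Time per Iteration: A Deterministic Dynamic Network Simplex Method for Optimal Transport in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport is a standard tool for comparing weighted point sets, and many applications require it to be re-solved as the data change. The network simplex method does this exactly. Its bottleneck is finding the minimum reduced cost, for which the best known bound is $O(n)$ time per iteration on $n$ points. We show that in every fixed dimension an iteration takes $O(n^{1-\varepsilon})$ deterministic worst-case time, after $O(n^{2-\varepsilon})$ preprocessing. This holds for every semi-algebraic cost, including Euclidean and squared Euclidean distance, with $\varepsilon>0$ depending on the cost and the dimension. Our "Deferred Block Table" postpones the evaluation of new blocks of the reduced cost matrix and later evaluates them in batches by thin matrix products. We also show that, already for squared distances on a line, any data structure with such bounds yields a truly subquadratic algorithm for $(\min,+)$-convolution.

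## 1 Introduction

Optimal transport (OT) compares two distributions through the cost of moving one onto the other (Peyré & Cuturi, 2019). Let $\mathcal A=\{a_i\}$ and $\mathcal B=\{b_j\}$ be sets of source and target points, $n$ in total, with nonnegative weights $\alpha_i$ and $\beta_j$ of equal sum. For a cost function $c$, the problem is

$$\min_{w\ge0}\ \sum_{i,j}c(a_i,b_j)\,w_{ij}\quad\text{subject to}\quad\sum_jw_{ij}=\alpha_i,\quad\sum_iw_{ij}=\beta_j .$$

The Sinkhorn algorithm (Cuturi, 2013) solves a regularized version. The network simplex method (Cunningham, 1976) returns an exact optimum.

In dynamic OT, weights are transferred between points and points change position. The simplex method can then restart from the previous optimum, so the time per iteration becomes the central quantity. Xu & Ding (2024) reduced it from $O(n^2)$ to $O(n)$ in expectation. The BMD Tree of Anonymous (2026, Theorem 3.3) gives $O(n)$ in the worst case. Both structures use quadratic space.

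To our knowledge, no better bound was known for Euclidean or squared Euclidean costs in fixed dimension. Dynamic closest-pair structures (Eppstein, 1995; Chan, 2020) change one point at a time, whereas an iteration may shift the dual variables of $\Theta(n)$ points. Goranci et al. (2025) obtain sublinear update time for Euclidean matching, but their solutions are approximate.

### 1.1 Our Contributions

We improve the linear bound by a polynomial factor in every fixed dimension. The pivot rule is unchanged, the answers are exact, and nothing is assumed about the spread of the points or their weights.

| Method | Costs | Time per iteration | Space |
|---|---|---|---|
| Xu & Ding (2024) | arbitrary | $O(n)$, expected | $O(n^2)$ |
| Anonymous (2026) | arbitrary | $O(n)$, worst case | $O(n^2)$ |
| **Theorem 3.4(a)** | semi-algebraic, fixed dimension | $O(n^{1-\varepsilon})$, worst case | $O(n^{2-\varepsilon})$ |

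For points that do not move, we also obtain $\tilde O(n^{2/3})$ for Manhattan distance in fixed dimension, and $O(\sqrt m)$ for arbitrary costs on $m$ edges (Proposition 4.1).

**Why is linear time hard to beat?** Suppose that the points are kept in groups of size $t$, with one stored minimum per pair of groups. An iteration cuts a group, and each piece must be compared with $n/t$ other groups. Even with constant-time nearest-neighbor queries, this takes $t\cdot n/t=n$ steps, whatever $t$ is. We show that, in a large batch, a pair of groups can be compared in polynomially fewer than $t$ steps. Groups that are waiting for their batch are compared with a coarser partition instead.

**Scope.** Our $\varepsilon$ is very small and the hidden constants are large, so the main result is theoretical. For arbitrary dense cost matrices we do not improve on $O(n)$ time. There we reduce the auxiliary space from $O(n^2)$ words to $O(n^2)$ bits plus $O(n)$ words (Theorem 3.4(b)).

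## 2 Preliminaries

Appendix A discusses related work and the origins of the ideas we use.

### 2.1 Notations and Cost Functions

Each node $v\in\mathcal A\cup\mathcal B$ has a position in $\mathbb R^d$ and a dual variable, or *potential*, $h(v)$. The *reduced cost* of a source $a$ and a target $b$ is

$$r(a,b)=c(a,b)-h(a)+h(b).$$

**Definition 2.1 (Semi-algebraic cost).** A function $c:\mathbb R^d\times\mathbb R^d\to\mathbb R$ is semi-algebraic if its graph is described by a finite Boolean combination of polynomial inequalities.

Examples are $\|a-b\|_p^q$ for positive rational $p,q$, Mahalanobis distances, truncated distances and inner products. The function $c$ and the dimension $d$ are fixed, and constants may depend on them. We use the real RAM with $O(\log n)$-bit integer words, and assume that $c$ is evaluated exactly in constant time. We write $[t]=\{1,\dots,t\}$, and $\tilde O$ hides polylogarithmic factors.

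### 2.2 Network Simplex Method

The method maintains a flow on a spanning tree, and potentials under which all tree edges have reduced cost zero. Dynamic OT uses two kinds of iteration (Xu & Ding, 2024; Anonymous, 2026).

- A *primal iteration* follows a position modification. It selects a pair $(a,b)$ of minimum reduced cost. If that cost is negative, it pushes flow around the cycle closed by $(a,b)$ and cuts a blocking edge.
- A *dual iteration* follows a weight modification. It pushes flow along a tree path and cuts a blocking edge. It then selects a pair $(a,b)$ of minimum reduced cost crossing the cut in the required direction.

Both kinds finish by adding $r(a,b)$ to all potentials on the side of $a$ and linking the two sides through $(a,b)$. The flow is kept in a top tree (Alstrup et al., 2005). This supports the path operations, including Cunningham's tie-breaking, in $O(\log n)$ worst-case time. It therefore remains to maintain the minimum reduced costs.

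### 2.3 Known Tools

**Proposition 2.2 (Linearization).** For a semi-algebraic $c$ there are a constant $k$ and a polynomial map $\varphi:\mathbb R^{2d+2}\to\mathbb R^k$ with the following property. From $(b,v,b',v')$ one can compute, in constant time, $O(1)$ affine functions whose signs at $\varphi(a,u,a',u')$ determine the sign of

$$\big(c(a,b)-u+v\big)-\big(c(a',b')-u'+v'\big).$$

Indeed, by the Tarski–Seidenberg theorem this sign is determined by the signs of a fixed finite set of polynomials. Let $\varphi$ list their monomials in $(a,u,a',u')$.

**Proposition 2.3 (Dobkin & Lipton, 1976; Chazelle, 1993).** For fixed $k$, an arrangement of $m$ hyperplanes in $\mathbb R^k$ can be preprocessed deterministically in $m^{O(1)}$ time so that the face containing a query point is found in $O(\log m)$ time.

**Proposition 2.4 (Matoušek, 1992).** Fix $k\ge2$ and let $2\le R\le\sqrt N$. Any $N$ points in $\mathbb R^k$ can be partitioned, in deterministic time $O(N\log R)$, into at most $R$ classes of size $O(N/R)$. Each class is enclosed in a relatively open simplex, and every hyperplane crosses $O(R^{1-1/k})$ of these simplices. Here "crosses" means "meets but does not contain".

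**Proposition 2.5 (Alman & Vassilevska Williams, 2026, Theorem 3).** For every $\xi>0$ there is $\gamma>0$ with the following property. Let $D\le N^{1/10}$, and let $X\in\mathbb Z^{N\times D}$ and $Y\in\mathbb Z^{D\times N}$ have entries of magnitude $N^{O(1)}$. After deterministic preprocessing in $O(N^2/D^\gamma)$ time, any entry of $XY$ can be computed deterministically in $O(D^\xi)$ time.

## 3 Deferred Block Table Technique

Section 3.1 reduces an iteration to operations on lists. Section 3.2 describes the data structure, and Section 3.3 bounds its complexity.

### 3.1 The Overall Framework

In the **list problem**, the nodes are partitioned into at most a constant number of ordered lists, subject to five operations.

- SPLIT cuts a list at a given position.
- MERGE concatenates two lists.
- UPDATE$(X,\delta)$ adds $\delta$ to every potential in the list $X$.
- QUERY$(X,Y)$ returns the minimum of $r(a,b)$ over sources $a\in X$ and targets $b\in Y$, with a pair attaining it. The case $X=Y$ is allowed.
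- MOVE changes the position of one node.

We call SPLIT, MERGE and MOVE *structural*. The first four operations are the matrix operations of the BMD Tree, in the form in which the simplex method uses them.

As in earlier work, we list the nodes of each tree in Euler tour order (Tarjan, 1997). The tour itself is kept in a balanced search tree, which finds cut positions in $O(\log n)$ time. Cutting or linking trees takes $O(1)$ splits and merges. Hence **an iteration of either kind takes $O(1)$ list operations and $O(\log n)$ further time**.

We first solve an abstract version of the list problem. Its elements are *tokens*. Each token $x$ has an offset $o(x)$. Each ordered pair has a value $\mu(x,y)\in\mathbb R\cup\{+\infty\}$ that can be read in constant time and stays fixed while both tokens are present.

**Lemma 3.1.** *For at most $M$ tokens in $O(1)$ lists, each of the following takes $O(M)$ deterministic worst-case time:*

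- *splitting or merging lists;*
- *inserting or deleting a token;*
- *reporting all offsets;*
- *minimizing $\mu(x,y)-o(x)+o(y)$ over $x\in X$ and $y\in Y$, for given lists $X,Y$.*

*Adding a number to all offsets of a list takes $O(1)$ time. The structure is built in $O(M^2)$ time and uses $O(M^2)$ bits and $O(M)$ words besides $\mu$.*

The proof is in Appendix B. To go below linear time, we let tokens stand for groups of nodes.

### 3.2 The Construction of the Deferred Block Table

A *group* $S$ is an immutable record of consecutive nodes of a list. It stores their positions and the potentials $h_S(v)$ they had when $S$ was created. Later shifts accumulate in its offset, so that $h(v)=h_S(v)+o(S)$. For two groups, which may overlap, define

$$\operatorname{val}(S,T)=\min_{a\in S\cap\mathcal A,\ b\in T\cap\mathcal B}\big(c(a,b)-h_S(a)+h_T(b)\big),$$

with $\min\emptyset=+\infty$. This number does not depend on the offsets, so it can be computed long after the groups were created. We always store an attaining pair with it. There are two ways to compute it.

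**Lemma 3.2 (Immediate evaluation).** *There is a constant $\kappa\ge1$ such that a group $G$ of at most $g$ nodes, $g\ge2$, can be preprocessed in $O(g^\kappa)$ time. Afterwards $\operatorname{val}(S,G)$ and $\operatorname{val}(G,S)$ take $O(|S|\log g)$ time for any group $S$.*

**Lemma 3.3 (Batched evaluation).** *There are an integer $\lambda\ge1$ and a constant $\eta\in(0,1/4]$ with the following property. Let $t\ge2$ be an integer and $N=t^\lambda$. For groups $S_1,\dots,S_N$ and $T_1,\dots,T_N$ of at most $t$ nodes each, all values $\operatorname{val}(S_I,T_J)$ can be computed deterministically in $O(N^2t^{1-\eta}\log t)$ time.*

The proofs are in Appendices C and D. For Lemma 3.3, we order the sources of $S_I$ by their best reduced cost into $T_J$. For most pairs $(I,J)$, the ranks in this order are entries of thin matrix products. A few such entries identify a small part of $S_I$ containing a source whose rank is at most half that of the current candidate.

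**Two partitions.** Set

$$\theta=\frac1{\max\{2\lambda,4\kappa\}},\qquad t=\lfloor n^\theta\rfloor,\qquad N=t^\lambda .$$

A *$g$-partition* of a list divides it into groups of at most $g$ nodes, such that any two adjacent groups have more than $g$ nodes together. Every list carries a $t$-partition into *small* groups and an independent $t^2$-partition into *large* groups. Groups of both kinds are tokens. They are ordered by their first node, with the small group first in a tie. There are $M=O(n/t)$ tokens.

**Young and old groups.** An *epoch* consists of $2N$ structural operations. A small group is *young* during the epoch of its creation and the next one, and *old* afterwards. The initial small groups are old. We maintain three invariants.

1. Every value $\mu(x,y)$ is either $\operatorname{val}(x,y)$ or $+\infty$.
2. If $S$ is young and $G$ is large, then $\mu(S,G)=\operatorname{val}(S,G)$ and $\mu(G,S)=\operatorname{val}(G,S)$.
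3. If $S$ and $T$ are old, then $\mu(S,T)=\operatorname{val}(S,T)$.

Lemma 3.2 restores Invariant 2 as soon as a group is created. Invariant 3 is maintained in the background: each epoch applies Lemma 3.3 to the small groups created in the preceding epoch.

### 3.3 Complexity Analysis

**Theorem 3.4.**

*(a) For every fixed semi-algebraic cost there are $\varepsilon>0$ and a deterministic data structure for the list problem with $O(n^{2-\varepsilon})$ preprocessing time and space. It performs SPLIT, MERGE and MOVE in $O(n^{1-\varepsilon})$ worst-case time, and QUERY and UPDATE in $O(1)$ time. Consequently, every primal or dual simplex iteration takes $O(n^{1-\varepsilon})$ worst-case time.*

*(b) For an arbitrary cost matrix, where MOVE replaces a row or column, structural operations take $O(n)$ worst-case time and the others take $O(1)$ time. The structure uses $O(n^2)$ bits and $O(n)$ words besides the matrix.*

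The proof is in Appendix E. In outline, a structural operation creates $O(1)$ groups. Comparing a new small group with all large groups costs $O((n/t^2)\cdot t\log t)$. The background computation evaluates $O(n/t)$ pairs per operation, at $O(t^{1-\eta}\log t)$ each. The total is $O(nt^{-\eta}\log t)$.

A weight modification that needs $s$ iterations therefore takes $O((s+1)n^{1-\varepsilon})$ time. After a position modification at a node of tree degree $\Delta$, each of its tree edges is made tight again by one cut, shift and link. The total is then $O((s+\Delta)n^{1-\varepsilon})$.

## 4 Dependence on the Cost Function

For some costs, Lemma 3.1 gives an explicit exponent without any matrix multiplication.

**Proposition 4.1.** *Without MOVE, every list operation, and hence every simplex iteration, can be performed deterministically in worst-case time*

*(a) $O(\sqrt m)$ for arbitrary costs, if only $m\ge n$ pairs have finite cost;*

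*(b) $\tilde O(n^{2/3})$ for Manhattan distance in any fixed dimension.*

Squared distances are harder, even on a line. The $(\min,+)$-convolution of sequences $f$ and $g$ consists of the numbers $\min_{i+j=\ell}(f_i+g_j)$. No truly subquadratic algorithm for it was known before Alman & Vassilevska Williams (2026).

**Theorem 4.2.** *Let $0<\varepsilon<1$. Suppose that the list problem for $c(a,b)=(a-b)^2$ on $\mathbb R$, without MOVE, can be solved with $O(n^{2-\varepsilon})$ preprocessing time and $O(n^{1-\varepsilon})$ amortized time per operation. Then the $(\min,+)$-convolution of two sequences of length $L$ can be computed in $O(L^{2-\varepsilon/2})$ time.*

Thus any proof of Theorem 3.4(a) must also yield a fast convolution algorithm. The proofs of these two results are in Appendices F and G.

## 5 Conclusion

In fixed dimension, an exact network simplex iteration takes polynomially less than linear time, deterministically and in the worst case. It remains open whether this is possible for arbitrary dense cost matrices. Obtaining a substantial exponent for squared Euclidean costs is a second open problem.

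## A Related Work

**Dynamic optimal transport.** Indexing the reduced cost matrix by an Euler tour is due to Xu & Ding (2024). Anonymous (2026) replaces their skip lists by recursive blocks at two resolutions. That paper solves its recurrence for an idealized decomposition into equal blocks. A constant-factor excess of recursive calls at each of its $\log\log n$ levels would add a polylogarithmic factor, so we prove the linear bound we need independently.

**Dynamic data structures.** Lemma 3.1 and Proposition 4.1(a) adapt the two-dimensional topology trees of Frederickson (1985) to lists with offsets. Spreading a rebuild over later operations is a classical technique (Overmars & van Leeuwen, 1981).

**Min-plus products.** Chan (2010) combined simplicial partitions with rectangular matrix multiplication for geometrically weighted shortest paths. Chan, Vassilevska Williams & Xu (2022) find minima by counting comparisons with a current candidate. Halving that candidate's rank deterministically, separately for each output, appears in 2026 work of Chan, Itakura, Ma and Yu on real-weighted shortest paths, as described by Barouch Essayag & Zabokritskiy (2026). Lemma 3.3 carries these ideas over to pairs of weighted point sets, where the two sides share no common index. Its algebraic speedup comes entirely from Proposition 2.5.

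## B Proof of Lemma 3.1

**Representation.** Store each list in a 2–3 tree with the tokens at the leaves, which have height $0$. Put a real *shift* on every edge and every root, so that $o(x)$ is the sum of the shifts from the root down to $x$. For a token $x$ below a vertex $p$, let $\sigma_p(x)$ be the sum of the edge shifts between them. For vertices $p,q$ of the same height $\ell$, in the same tree or not, let

$$m(p,q)=\min_{x\text{ below }p,\ y\text{ below }q}\big(\mu(x,y)-\sigma_p(x)+\sigma_q(y)\big).$$

For $\ell\ge1$, this is the minimum of $m(p',q')-\operatorname{shift}(pp')+\operatorname{shift}(qq')$ over at most nine pairs of children $(p',q')$. We record only which pair wins. Following the records downward gives $m(p,q)$ and an attaining pair in $O(\ell+1)$ time. Hence a record can be computed from those of lower height in $O(\ell+1)$ time.

There are at most $M/2^\ell$ vertices of height $\ell$. One square array per height therefore holds all records in $O(M^2)$ bits. Filling the arrays takes $\sum_\ell O((\ell+1)M^2/4^\ell)=O(M^2)$ time.

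**Restructuring.** We perform the usual 2–3 tree operations using two primitive steps.

- *Dissolve a root.* Its children become roots. The root shift of each is its old edge shift plus the old root shift.
- *Create a root* of shift $0$ above two or three roots of equal height. Their root shifts become edge shifts.

Neither step changes an offset, or $\sigma_p$ for a surviving vertex $p$. So records between surviving vertices stay valid.

Joining two trees creates $O(1)$ vertices per height, all strictly above the height of the shorter tree. A split dissolves one root-to-leaf path, which leaves $O(1)$ subtrees per height. It then joins the subtrees on each side in order of increasing height. On each side, a vertex of height $\ell$ can be created only when joining a subtree of height below $\ell$, or the first subtree of height at least $\ell$. Thus a split or merge creates $O(\ell+1)$ vertices of height $\ell$.

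We give the surviving new vertices free array indices and compute their records by increasing height. This takes

$$\sum_{\ell\ge0}O\big((\ell+1)^2M/2^\ell\big)=O(M)$$

time. An insertion or deletion consists of $O(1)$ splits and merges.

**Other operations.** Adding to a list changes its root shift. One traversal reports all offsets. For a minimization, let $\ell$ be the height of the shorter tree. Compare its root with the $O(M/2^\ell)$ vertices of height $\ell$ in the other tree, adding the shifts above them. This takes $O(M)$ time. ∎

## C Proof of Lemma 3.2

For every ordered pair of targets $b,b'\in G$, apply Proposition 2.2 to $(b,h_G(b),b',h_G(b'))$. The nonconstant affine functions obtained define $O(g^2)$ hyperplanes. The face of their arrangement containing $\varphi(a,0,a,0)$ determines all comparisons among the numbers $c(a,b)+h_G(b)$.

Label each face with a target that is minimal under these comparisons, if one exists. Every face containing a point $\varphi(a,0,a,0)$ receives a label. The labels and the structure of Proposition 2.3 take $g^{O(1)}$ time to build.

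One point location for each source of $S$ now gives $\operatorname{val}(S,G)$. Exchanging the roles of sources and targets gives $\operatorname{val}(G,S)$. ∎

## D Proof of Lemma 3.3

If $S_I$ has no source or $T_J$ has no target, its values are $+\infty$, and we replace it by a dummy group. By repeating nodes, we may then assume that $S_I$ has sources $a_{I,p}$ with stored potentials $u_{I,p}$ for $p\in[t]$. Likewise, $T_J$ has targets $b_{J,j}$ with stored potentials $v_{J,j}$ for $j\in[t]$. Put

$$z_{IJ}(p,j)=c(a_{I,p},b_{J,j})-u_{I,p}+v_{J,j},\qquad f_{IJ}(p)=\min_jz_{IJ}(p,j).$$

Write $p\prec_{IJ}q$ if $(f_{IJ}(p),p)$ is lexicographically smaller than $(f_{IJ}(q),q)$. This is a strict total order on $[t]$. The *rank* of $p$ is its number of predecessors. For each $(I,J)$ we must find the element of rank $0$ and its best target.

**Step 1: Tabulating comparisons.** For each $(p,q)\in[t]^2$, including $p=q$, consider the $N$ points

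$$\big(\varphi(a_{I,p},u_{I,p},a_{I,q},u_{I,q}),\ I\big),\qquad I\in[N].$$

The last coordinate only makes them distinct, and our hyperplanes ignore it. Let $k$ now denote the dimension of these points, and set

$$R=t^{6k},\qquad D=t^2R^2=t^{12k+2},\qquad\lambda=10(12k+2).$$

Thus $D=N^{1/10}$. Apply Proposition 2.4 to each of the $t^2$ point sets, and let $\pi_{pq}(I)\in[R]$ be the class of $I$.

For each $J$, apply Proposition 2.2 to all tuples $(b_{J,j},v_{J,j},b_{J,j'},v_{J,j'})$. This gives a set $H_J$ of $O(t^2)$ hyperplanes. Call $(I,J)$ *bad* if, for some $(p,q)$, a hyperplane of $H_J$ crosses the simplex of the class $\pi_{pq}(I)$. Otherwise call it *good*.

We test all hyperplanes against all simplices in $O(Nt^4R)$ time, and for each crossing we mark the pairs it makes bad. The number of markings is

$$O\big(N\cdot t^2\cdot t^2\cdot R^{1-1/k}\cdot N/R\big)=O(N^2/t^2).$$

Each bad pair is solved directly in $O(t^2)$ time, for a total of $O(N^2)$.

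Next, for each $(p,q)$ and each class $\ell$, fix a member $I'$ of the class. For every $J$, compute

$$E_{pq}(\ell,J)=\mathbf 1[p\prec_{I'J}q].$$

Set $E_{pq}(\ell,J)=0$ for unused class numbers $\ell$. When $p=q$, also store the least $j$ minimizing $z_{I'J}(p,j)$. These tables take $O(Nt^3R)$ time.

Suppose $(I,J)$ is good, and let $I'$ be the fixed member of the class $\pi_{pq}(I)$. Every affine function associated with $J$ has constant sign on the simplex of this class. Hence, for all $j,j'$, the sign of $z(p,j)-z(q,j')$ is the same for $(I,J)$ and $(I',J)$. These signs determine how $f(p)$ compares with $f(q)$. For $p=q$, they determine the least minimizing $j$. Therefore, for good pairs,

$$\mathbf 1[p\prec_{IJ}q]=E_{pq}(\pi_{pq}(I),J),\tag{1}$$

and $f_{IJ}(p)$ and an attaining target can be found in $O(1)$ time. Since $t^4R\le N$, all of Step 1 takes $O(N^2)$ time.

**Step 2: Thin products.** Apply Proposition 2.5 with $\xi=1/(24k+4)$, so that $D^\xi=\sqrt t$. Let $\gamma$ be the resulting constant, and set

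$$\eta=\min\{1/4,\ (6k+1)\gamma\},\qquad s=\lceil t^\eta\rceil .$$

Then $D^\gamma\ge t^{2\eta}$. Divide $[t]$ into $s$ parts of size at most $\lceil t/s\rceil$. For every $p\in[t]$ and every part $Q$, define two $N\times N$ matrices:

$$U_{p,Q}[I,J]=\sum_{q\in Q}E_{qp}(\pi_{qp}(I),J),$$

$$V_{p,Q}[I,J]=\sum_{q\in Q}\ \sum_{q'\in[t]}E_{qp}(\pi_{qp}(I),J)\,E_{q'q}(\pi_{q'q}(I),J).$$

We have $V_{p,Q}=XY$, where the inner index is $(q,q',\ell,\ell')\in Q\times[t]\times[R]^2$ and

$$X[I,(q,q',\ell,\ell')]=\mathbf 1[\pi_{qp}(I)=\ell]\ \mathbf 1[\pi_{q'q}(I)=\ell'],$$

$$Y[(q,q',\ell,\ell'),J]=E_{qp}(\ell,J)\,E_{q'q}(\ell',J).$$

The matrix $U_{p,Q}$ factors in the same way with inner index $(q,\ell)$. Pad all inner dimensions to $D$ with zeros. Writing down the factors and preprocessing all $2ts$ products takes

$$O\big(ts\,(ND+N^2/t^{2\eta})\big)=O(N^2t^{1-\eta})$$

time. Afterwards any entry of any of these matrices is available in $O(\sqrt t)$ time.

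**Step 3: Halving the rank.** Fix a good pair $(I,J)$ and start with the candidate $p=1$. Let $\rho$ be the rank of the current candidate. In each round, query $U_Q=U_{p,Q}[I,J]$ and $V_Q=V_{p,Q}[I,J]$ for all parts $Q$.

By (1), $U_Q$ is the number of predecessors of $p$ in $Q$, and $V_Q$ is the sum of their ranks. The predecessors of $p$ have ranks $0,\dots,\rho-1$, so

$$\sum_QU_Q=\rho,\qquad\sum_QV_Q=\frac{\rho(\rho-1)}2 .$$

If all $U_Q$ vanish, then $\rho=0$ and we output $f_{IJ}(p)$ with its pair. Otherwise choose, among the parts with $U_Q>0$, one minimizing $V_Q/U_Q$. This ratio is at most $(\rho-1)/2$, so $Q$ contains an element of at most that rank. Evaluate $f_{IJ}$ on all of $Q$, and replace $p$ by the $\prec_{IJ}$-least element of $Q$.

There are $O(\log t)$ rounds. Each costs $O(s\sqrt t+t/s)$, which is $O(t^{1-\eta})$ because $\eta\le1/4$. Summing over the at most $N^2$ good pairs completes the proof. ∎

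## E Proof of Theorem 3.4

In both parts, preprocessing and every structural operation end by computing the answers to QUERY for all $O(1)$ ordered pairs of lists, using Lemma 3.1. QUERY returns the stored answer. UPDATE$(X,\delta)$ changes one root shift. For each $Y\ne X$, it also subtracts $\delta$ from the answer for $(X,Y)$ and adds $\delta$ to the answer for $(Y,X)$. Both operations take $O(1)$ time.

**Part (b).** Let the tokens be the nodes, with $o=h$. Let $\mu=c$ on source–target pairs and $\mu=+\infty$ on all other pairs. MOVE deletes and reinserts a token. The claim follows from Lemma 3.1.

**Part (a).** We may assume $t\ge2$, since otherwise $n$ is bounded by a constant. Our choice of $\theta$ gives

$$N\le\sqrt n,\qquad t^2\le t^{2\kappa}\le\sqrt n .\tag{2}$$

*Maintaining the partitions.* Pairing adjacent groups shows that the $g$-partitions of all lists have $O(n/g+1)$ groups in total. For each $g\in\{t,t^2\}$ we proceed as follows.

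- SPLIT cuts at most one group. Each piece is united with its neighbor in its own list if the two have at most $g$ nodes together.
- MERGE unites the two groups at the junction if they have at most $g$ nodes together.
- MOVE replaces the group containing the node by an updated copy.

A union is at least as large as the groups it absorbs, so it creates no violation farther along the list. Each operation therefore discards and creates $O(1)$ groups. In particular, there are always $O(N)$ young groups.

*Maintaining the tokens.* Every node points to its two groups, and list positions are located by scanning the tokens. We read the offsets and build the new groups from the discarded ones, using the current potentials. We then delete the discarded tokens and split or merge the token lists. This is well defined because no remaining group straddles the cut.

Finally, we insert the new tokens one at a time, each with offset $0$. The values of a new token are $+\infty$, with two exceptions.

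- A new small group is evaluated in both directions against every large group. By Lemma 3.2 this costs $O((n/t^2)\,t\log t)$.
- A new large group is preprocessed and evaluated in both directions against every young group. This costs $O(t^{2\kappa}+Nt\log t)$.

By (2) and Lemma 3.1, all this takes $O((n/t)\log t)$ time.

*Background computation.* At the start of an epoch, we copy pointers to all current small groups into a snapshot, in $O(n/t)$ time. Records in the snapshot are retained until the epoch ends, even if their groups are discarded. Let $F$ consist of the $O(N)$ snapshot groups created in the preceding epoch.

We compute $\operatorname{val}$ in both directions between $F$ and the whole snapshot. To do so, divide both sets into batches of $N$ groups, padding by repetition. This requires $O(n/(tN))$ calls to Lemma 3.3, with total time $O(Nnt^{-\eta}\log t)$. We execute an equal share of this bound during each of the first $N$ structural operations of the epoch. The records are immutable, so the intervening operations do not affect the computation.

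During each of the last $N$ structural operations we install the results for $O(1)$ groups $S\in F$. If $S$ is still present, we delete its token and write its computed values against the snapshot groups still present. We then reinsert it in the same place, keeping its offset and its other values. This costs $O(n/t)$ and does not count as creating a group.

*The invariants.* Invariant 1 holds because only true values and $+\infty$ are ever written.

For Invariant 2, consider a young group $S$ and a large group $G$. If $S$ was created later, the pair was evaluated then. If $G$ was created later, then $S$ was young at that time, so the pair was again evaluated.

For Invariant 3, pairs of initial small groups are evaluated during preprocessing. Otherwise, let $e$ be the later of the creation epochs of two old groups. The current epoch is at least $e+2$. Both groups therefore belonged to the snapshot of epoch $e+1$, and at least one belonged to $F$. Their values were installed during that epoch.

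*Correctness of queries.* Let $x$ and $y$ be tokens of the lists $X$ and $Y$. By Invariant 1, a finite term $\mu(x,y)-o(x)+o(y)$ is the reduced cost of an actual pair in $X\times Y$.

Conversely, take a source $a\in X$ and a target $b\in Y$, lying in small groups $S$ and $T$. Choose tokens as follows.

- If $S$ and $T$ are old, take $(x,y)=(S,T)$.
- If $S$ is young, take $x=S$ and let $y$ be the large group containing $b$.
- Otherwise $T$ is young. Take $y=T$ and let $x$ be the large group containing $a$.

By Invariants 2 and 3, $\mu(x,y)=\operatorname{val}(x,y)$ in each case. Hence $\mu(x,y)-o(x)+o(y)\le r(a,b)$. The minimum over tokens is thus exactly the minimum reduced cost.

*Total cost.* A structural operation takes $O(nt^{-\eta}\log t)$ worst-case time. This is $O(n^{1-\varepsilon})$ for $\varepsilon=\theta\eta/2$.

Preprocessing makes $O((n/(tN))^2)$ calls to Lemma 3.3, in total time $O(n^2t^{-1-\eta}\log t)$. Preparing the large groups takes $O(n^{3/2})$ time by (2), and building the token structure takes $O(n^2/t^2)$. The sum is $O(n^{2-\theta})$.

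The table $\mu$ occupies $O(n^2/t^2)$ words. The group records, the point-location structures, the pending results and the workspace of one batch occupy $O(n^{3/2})$ words. Preprocessing time and space are therefore $O(n^{2-\varepsilon})$. The bound per iteration follows from Section 3.1. ∎

## F Proof of Proposition 4.1

**(a)** Replace each node in its list by consecutive *slots*, one for each incident edge, or by one dummy slot if it has none. A balanced search tree converts node positions to slot positions. Maintain a $\lceil\sqrt m\rceil$-partition of the slots as in Appendix E, and use its $O(\sqrt m)$ groups as tokens.

Let $\mu(S,T)$ be the minimum of $c(a,b)-h_S(a)+h_T(b)$ over edges with source slot in $S$ and target slot in $T$. Each slot points to its group and to the other slot of its edge. All values of a new group are then found in $O(\sqrt m)$ time, by initializing them to $+\infty$ and scanning its slots. Lemma 3.1 gives the bound.

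**(b)** Fix $\tau\in\{\pm1\}^d$. On pairs with $\tau_i(a-b)_i\ge0$ for all $i$, the cost is $\langle\tau,a\rangle-\langle\tau,b\rangle$. Multidimensional divide-and-conquer (Bentley, 1980) writes this dominance relation as a union of products $A_\nu\times B_\nu$, with each node in $O(\log^dn)$ of them. Taken over all $\tau$, these products cover $\mathcal A\times\mathcal B$.

Call a product *heavy* if $|A_\nu|+|B_\nu|>n^{1/3}$. The other products contain $\tilde O(n^{4/3})$ pairs in total, and part (a) handles these pairs in $\tilde O(n^{2/3})$ time.

There are $\tilde O(n^{2/3})$ heavy products. Store each list in a further 2–3 tree with shifts. For each heavy product, with sign vector $\tau$, every vertex stores

$$\min_{a\in A_\nu}\big(\langle\tau,a\rangle-h(a)\big)\qquad\text{and}\qquad\min_{b\in B_\nu}\big(h(b)-\langle\tau,b\rangle\big).$$

Both minima are restricted to the vertex's subtree and exclude the shifts above it. A split or merge recomputes $\tilde O(1)$ vertices, each in $\tilde O(n^{2/3})$ time. For QUERY$(X,Y)$, the minimum within a heavy product is the first quantity at the root of $X$ plus the second at the root of $Y$, corrected by the root shifts. Take the least of these values and the answer from part (a). ∎

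## G Proof of Theorem 4.2

After reversing one sequence, the task is to compute $\min_{j-i=\Delta}(f_i+g_j)$ for all $\Delta$. Translate and scale the values into $[0,1/8]$. Let $k=\lceil2/\varepsilon\rceil$ and $K=\lceil L^{1/k}\rceil$. Pad both sequences to length $K^k=O(L)$ with the value $1/3$. A pair involving padding never beats an original pair, and all sums $f_i+g_j$ lie in $[0,1)$.

**The instance.** Let $P=2K$. For an index $0\le i<K^k$ with base-$K$ digits $i_0,\dots,i_{k-1}$, least significant first, put

$$x_\ell(i)=\sum_{m\le\ell}i_mP^m .$$

Place the source $a_i$ and the target $b_i$ at $x_{k-1}(i)$. For a vector $s\in\{-(K-1),\dots,K-1\}^k$, define

$$\psi_s(i)=2\sum_{\ell}s_\ell P^\ell x_\ell(i),\qquad h(a_i)=-f_i-\psi_s(i),\qquad h(b_j)=g_j-\psi_s(j).$$

**What a query returns.** For a pair $(i,j)$, let $w_\ell=j_\ell-i_\ell$, $e_\ell=w_\ell-s_\ell$ and $W_\ell=\sum_{m<\ell}w_mP^m$. Then

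$$c(a_i,b_j)=\sum_\ell\big(P^{2\ell}w_\ell^2+2P^\ell w_\ell W_\ell\big),\qquad\psi_s(j)-\psi_s(i)=2\sum_\ell s_\ell P^\ell\big(W_\ell+w_\ell P^\ell\big).$$

Consequently,

$$r(a_i,b_j)+\sum_\ell s_\ell^2P^{2\ell}=f_i+g_j+\sum_\ell P^\ell e_\ell\big(P^\ell e_\ell+2W_\ell\big).$$

We have $2|W_\ell|\le2(K-1)(P^\ell-1)/(P-1)<P^\ell$. Each term of the last sum is therefore zero if $e_\ell=0$, and a positive integer otherwise. Some pair has $w=s$, and all sums $f_i+g_j$ lie in $[0,1)$. So one global QUERY, corrected by $\sum_\ell s_\ell^2P^{2\ell}$, gives the minimum of $f_i+g_j$ over the pairs with $w=s$.

Every pair has $w=s$ for exactly one $s$. The answer for $\Delta$ is thus the least of these minima over all $s$ with $\sum_\ell s_\ell K^\ell=\Delta$.

**Counting operations.** Put all nodes in one list, sorted lexicographically by $(i_0,i_1,\dots,i_{k-1})$. Then $x_\ell$ is constant on each of $K^{\ell+1}$ intervals, so changing $s_\ell$ takes $O(K^{\ell+1})$ list operations.

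Enumerate the vectors $s$ by nested loops with $s_0$ innermost. The digit $s_\ell$ is set at most $(2K)^{k-\ell}$ times. Including the queries, the number of operations is

$$O\Big(\sum_\ell(2K)^{k-\ell}K^{\ell+1}\Big)=O(K^{k+1})=O(L^{1+\varepsilon/2}).$$

The total time is $O(L^{2-\varepsilon}+L^{1+\varepsilon/2}L^{1-\varepsilon})=O(L^{2-\varepsilon/2})$. ∎
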